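\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\lev}{lev}

\title{The Smoothed Iteration Complexity of Procedures for Minimizing the Difference Between Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We continue the work of Iyer and Bilmes on the convergence of the SubSup, SupSub and ModMod procedures for minimizing a difference between submodular functions. We ask how many iterations they need to reach a local minimum after each of the $n$ elements receives an extra cost in $[-1,1]$, assuming that their subproblems are solved exactly.

We construct an objective with range $O(n^2)$ on which, for \emph{every} such cost vector, all three need $2^{\Omega(\sqrt n)}$ iterations from the empty set. This holds for all choices of bounds and permutations in SupSub and ModMod, and with high probability for SubSup with uniformly random permutations. For randomized ModMod, pairwise functions suffice.

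We then show that $\sqrt n$ is the right order for the exponent. If the costs are independent, and their densities and the range of the objective are polynomially bounded, the expected number of iterations is $2^{O(\sqrt n)}$ in each of these cases. The upper bound also holds under arbitrary combinatorial constraints, provided the permutations come from lists of polynomial size that do not depend on the costs.
\end{abstract}

\section{Introduction}

Many discrete problems in machine learning weigh one quantity with diminishing returns against another. Let $V$ be a ground set of $n$ elements. We write $X+a$ and $X-a$ for adding and deleting an element, and $f(a|X)=f(X+a)-f(X)$ for a gain. The function $f:2^V\to\mathbb R$ is submodular if $f(a|X)\ge f(a|Y)$ whenever $X\subseteq Y$ and $a\notin Y$. The standard heuristics for minimizing a difference $v=f-g$ of two such functions replace $f$, $g$ or both by modular bounds, minimize, and repeat.

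We study these heuristics on the problem
\begin{equation}\label{eq:problem}
\min_{X\subseteq V} v_r(X),\qquad v_r(X)=f(X)-g(X)+r(X),
\end{equation}
where $r\in[-1,1]^V$ and $r(X)=\sum_{a\in X}r_a$. The functions $f$ and $g$ are fixed first, and the costs $r$ are unknown or random. The range $\Delta=\max v-\min v$ measures the size of the objective relative to the costs. Such a perturbation preserves submodularity, and it occurs in the applications discussed in~\cite{IB}:
\begin{itemize}
\item \textbf{Feature selection and sensor placement:} The objective combines an information measure with the prices of the features or sensors. These prices are seldom known to many digits.
\item \textbf{Probabilistic inference:} The interactions in an energy function are often part of the model, while its unary terms come from noisy observations.
\item \textbf{Combinatorial structures:} When $X$ must be a spanning tree, a matching or a cut, $r$ represents uncertainty in the edge costs.
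\end{itemize}

Narasimhan and Bilmes~\cite{NB} introduced the submodular-supermodular (SubSup) procedure and left its rate of convergence open. Iyer and Bilmes~\cite{IB} added the supermodular-submodular (SupSub) and modular-modular (ModMod) procedures. Since finding an exact local minimum is PLS-complete~\cite{SY}, they stop at an $\epsilon$-approximate one, which takes $O(1/\epsilon)$ iterations up to a logarithmic factor. Byrnes~\cite{Byrnes} showed that SubSup can take exponentially many iterations, and El Halabi, Orfanides and Hoheisel~\cite{EOH} proved $O(1/\epsilon)$ bounds for a wider class of algorithms. When $\Delta$ is polynomial, almost all the steps of an exponentially long run must be exponentially small. One might therefore hope that costs of order one destroy every such run.

Smoothed analysis~\cite{ST} supports this hope when more of the input is random. Single-element local search on a pairwise function takes quasi-polynomially many steps if all of its weights are perturbed~\cite{ER,Chen}, and there is a general framework for linear objectives with structured neighborhoods~\cite{GGM}. Neither applies to~\eqref{eq:problem}, where $v$ is arbitrary and is not perturbed. The closest lower bound is due to Michel and Scott~\cite{MS}, who found runs of length $2^{\Omega(\sqrt n)}$ for the 3-FLIP algorithm on Max-Cut with random weights. As in their example, we spend $O(k)$ elements to tune each of $O(k)$ counter elements. Their long runs are selected with knowledge of the weights, and they point out that the greedy rule avoids them. In our examples the procedure is forced to do the tuning itself. We know of no earlier smoothed bound, upper or lower, for the three procedures.

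In Section~\ref{sec:prelim} we recall the modular bounds and the procedures. In Section~\ref{sec:lower} we give an instance with $\Delta=O(n^2)$ on which, for every $r$, they need at least $2^{\sqrt n/6-2}$ iterations from the empty set. For SupSub and ModMod this holds for every run, and for SubSup it holds with high probability over uniformly random permutations. The instance also shows that perturbing the costs does not improve the $1/\epsilon$ dependence in~\cite{IB}. A second instance gives $2^{\Omega(\sqrt n)}$ iterations for randomized ModMod with pairwise $f$ and $g$. In Section~\ref{sec:upper} we prove upper bounds of $2^{O(\sqrt n)}$ for independent costs, when $\Delta$ and the densities are polynomially bounded. They cover all of these cases, and also constrained problems when the permutations are chosen independently of the costs.

\section{Modular Bounds and the Three Procedures}\label{sec:prelim}

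Throughout, $f(\emptyset)=g(\emptyset)=0$.

\subsection{Modular Lower and Upper Bounds}

For a permutation $\sigma$ of $V$, let $S_a$ be the set of elements that precede $a$. The modular function with coefficients $h_\sigma(a)=g(a|S_a)$ is a lower bound on $g$, and it agrees with $g$ on every prefix of $\sigma$. The two modular upper bounds on $f$ used in~\cite{IB} are
\begin{align*}
m_{X,1}(Y)&=f(X)-\sum_{a\in X\setminus Y}f(a|X-a)+\sum_{a\in Y\setminus X}f(a|\emptyset),\\
m_{X,2}(Y)&=f(X)-\sum_{a\in X\setminus Y}f(a|V-a)+\sum_{a\in Y\setminus X}f(a|X).
\end{align*}
We will need the following description of their error.

\begin{lemma}\label{lem:walk}
Let $\mu(a)$ be the coefficient of $a$ in $m_{X,i}$. Pass from $X$ to $Y$ one element at a time, making all deletions first if $i=1$ and all additions first if $i=2$. When $a$ is added to a set $Z$ we have $f(a|Z)\le\mu(a)$. When $a$ is deleted, leaving $Z$, we have $f(a|Z)\ge\mu(a)$. The gaps in these inequalities sum to $m_{X,i}(Y)-f(Y)$.
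\end{lemma}
\begin{proof}
For $i=1$ each deletion has $Z\subseteq X-a$, and for $i=2$ each addition has $Z\supseteq X$. In all cases $\emptyset\subseteq Z\subseteq V-a$. The inequalities follow from submodularity, and the sum telescopes.
\end{proof}

\subsection{The SubSup, SupSub and ModMod Procedures}

An \emph{attempt} at a set $X$ picks a permutation $\sigma$ with prefix $X$ and an index $i\in\{1,2\}$. It then computes a minimizer $Y$ of the \emph{surrogate}
\[
M=\begin{cases}
f-h_\sigma+r&\text{in SubSup},\\
m_{X,i}-g+r&\text{in SupSub},\\
m_{X,i}-h_\sigma+r&\text{in ModMod}.
\end{cases}
\]
In each case $M\ge v_r$ and $M(X)=v_r(X)$. If $v_r(Y)<v_r(X)$, the procedure may move to $Y$. Such a move is an \emph{iteration}, and a sequence of iterations is a \emph{run}. We do not count failed attempts. Exact minimization is an idealization for SupSub, whose subproblem is NP-hard in general, and we comment on it after the main proofs.

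A \emph{flip} adds or deletes one element. A set $X$ is an \emph{$\epsilon$-local minimum} if no flip lowers $v_r$ by more than $\epsilon|v_r(X)|$, and a \emph{local minimum} if this holds with $\epsilon=0$. The $\epsilon$-approximate version of a procedure accepts only decreases of at least $\epsilon|v_r(X)|$. As in~\cite{IB}, a procedure keeps trying until it reaches an $\epsilon$-local minimum. The \emph{randomized} versions draw $\sigma$ and $i$ uniformly and independently for every attempt, take the first acceptable move, and stop at the first $\epsilon$-local minimum.

\section{Lower Bounds}\label{sec:lower}

Our main lower bound uses one instance for all three procedures and all cost vectors.

\begin{theorem}\label{thm:lower}
Let $n$ be sufficiently large, and let $k\ge\sqrt n/6-2$ be the largest integer with $36k^2+2k+1\le n$. There are submodular functions $f,g$ on $n$ elements, computable in polynomial time, with $\Delta=O(n^2)$ and $|f|,|g|=O(n^4)$, such that the following holds for every $r\in[-1,1]^V$ and every $0\le\epsilon\le2^{-k}/6$.
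\begin{enumerate}
\item[(a)] Every run of SupSub or ModMod from $\emptyset$ to an $\epsilon$-local minimum has at least $2^k$ iterations.
\item[(b)] With probability $1-O(1/n)$, randomized SubSup started at $\emptyset$ makes at least $2^k$ iterations before it reaches an $\epsilon$-local minimum.
\end{enumerate}
\end{theorem}

The instance contains a counter on $2k$ elements, whose steps are much smaller than the costs. Before the counter starts, the procedure locates the costs of these elements by bisection and stores the answers in its current set. The objective then subtracts the stored values.

The difficulty is to make the procedure answer correctly. A tested element may offer only a tiny gain, so a descent method could overlook it and take the large step that ends the test. We prevent this by making $g$ independent of that element during the test. The surrogate then decides on the element in the same iteration as the large step.

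\subsection{The Construction}

\paragraph{Tests.}
Let $J=\{u_1^0,\dots,u_k^0,u_1^1,\dots,u_k^1\}$ and $T=6k^2$. Let $j(1),\dots,j(T)$ run through $J$ in this order $3k$ times. Thus $j(t)\ne j(t+1)$ and $j(T)=u_k^1$. The ground set contains $J$, six elements $p_t,e_t,c_t,d_t,z_t^0,z_t^1$ for each $t\le T$, and an element $p_{T+1}$. Any remaining elements are padding. For large $n$ we have $T\ge n/7$.

Test $t$ concerns $j(t)$ and has outcome $0$ or $1$. A \emph{history} is a word $w\in\{0,1\}^{t-1}$ of outcomes, where $1\le t\le T+1$. It determines a closed interval $I_j(w)$ for each $j\in J$. Start from $[-1,1]$ and group the tests of $j$ into consecutive triples. Each completed triple replaces the interval by its lower half if its majority outcome is $1$, and by its upper half otherwise. Let $\theta_j(w)$ be the midpoint of $I_j(w)$.

A test of $j$ made after history $w$ is \emph{correct} if its outcome is $1$ and $r_j\le\theta_j(w)$, or its outcome is $0$ and $r_j\ge\theta_j(w)$. If every triple has at least two correct tests, then $r_j$ stays in $I_j(w)$, and the final history satisfies
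\begin{equation}\label{eq:calibrated}
|r_j-\theta_j(w)|\le2^{-k}\qquad\text{for all }j\in J.
\end{equation}

\paragraph{States.}
We single out certain sets, called \emph{states}, and divide them into stages $0,\dots,T+2$. Stage $0$ consists of the sets $\{p_1,\dots,p_i\}$ for $0\le i\le T$. For a history $w$ of length $t-1$, put
\[
B(w)=\{c_s,d_s,z_s^{w_s}:s<t\}\cup\{p_s:t\le s\le T+1\}.
\]
For $1\le t\le T$, the states of stage $t$ with history $w$ are the unions of $B(w)$ with the following sets, where $j=j(t)$:
\begin{center}
\begin{tabular}{c|ll}
step&without $j$&with $j$\\\hline
0&$\{j(t-1)\}$, only if $w$ ends in $1$&\\
1&$\emptyset$&\\
2&$\{e_t\}$&$\{e_t,j\}$\\
3&$\{e_t,c_t\}$&$\{e_t,c_t,j\}$\\
4&$\{e_t,c_t,d_t\}$&$\{e_t,c_t,d_t,j\}$\\
5&$\{c_t,d_t\}$&$\{c_t,d_t,j\}$\\
6&$\{c_t,d_t,z_t^0\}$&$\{c_t,d_t,z_t^1,j\}$
\end{tabular}
\end{center}
The two states at step $2$, $3$ or $4$ are called \emph{twins}. These are the only states that contain $e_t$. Stage $T+1$ has the same step $0$, and its step $i+1$ is $B(w)\cup\{u_1^0,\dots,u_i^0\}$ for $0\le i\le k$.

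Stage $T+2$ is the counter. Let $y^0=0,y^1,\dots,y^{2^k-1}$ be a Gray code, that is, an ordering of $\{0,1\}^k$ in which consecutive words differ in one place. Put
\[
D_{2s}=\{u_i^{y^s_i}:1\le i\le k\},\qquad D_{2s+1}=D_{2s}\cup D_{2s+2}.
\]
The counter states with history $w\in\{0,1\}^T$ are $C_s(w)=(B(w)-p_{T+1})\cup D_s$ for $0\le s\le2^{k+1}-2$.

Every set has a \emph{level}. The state $\{p_1,\dots,p_i\}$ of stage $0$ has level $i$. Step $i$ of stage $t$, for $1\le t\le T+1$, has level $T+7(t-1)+i$. The state $C_s(w)$ has level $8T+k+2+sn2^{-k}$. Sets that are not states have level $-1$. No level exceeds $4n$.

Every state outside the counter has a \emph{successor}, a state that is one flip away and at least one level higher. Within a stage this is a state of the next step. Stage $0$ is left by adding $p_{T+1}$, and stage $t\ge1$ is left by deleting $p_t$.

\paragraph{The functions.}
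The \emph{key} of a history $w$ of length $t-1$ is
\[
\kappa(w)=\{z_s^{w_s}:s<t\}\cup\{p_s:t\le s\le T\}.
\]
For any set $Y$, let $\Theta_j(Y)$ be the maximum of $\theta_j(w)$ over all $w$ with $\kappa(w)\subseteq Y$, or $-1$ if there is no such $w$. This function is nondecreasing and does not depend on $Y\cap J$. Each $\theta_j(w)$ is nonincreasing in the bits of $w$. We can therefore evaluate $\Theta_j$ by trying every length and taking $w_s=0$ whenever $z_s^0\in Y$.

Let $\cl(Y)=Y\cup\{j(t):e_t\in Y\}$, let $\Gamma(s)=2ns-\binom s2$, and let $H=17n^2$. Define
\[
v(Y)=-4n\lev(Y)-\sum_{j\in J\cap Y}\Theta_j(Y),\qquad
g(Y)=6H\,\Gamma(|\cl(Y)|),\qquad f=v+g.
\]
Adding a large strictly submodular function to both sides is the device of~\cite[Lemma 3.1]{IB}. Here the closure switches the strictness off for the element under test.

\begin{lemma}\label{lem:values}
We have $|v|,|v_r|\le H$. A run from $\emptyset$ visits only states and never returns to an earlier stage or step. Moving to a successor lowers $v_r$ by at least $2n$. At steps $2$ to $5$ of a stage $t\le T$ with history $w$, adding $j=j(t)$ changes $v_r$ by $r_j-\theta_j(w)$.
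\end{lemma}
\begin{proof}
The function $v_r+4n\lev$ vanishes at $\emptyset$, and any two of its values differ by at most $n+4k\le2n$. Hence raising the level by one or more lowers $v_r$ by at least $2n$, and the first three claims follow. For the last claim, the two states have the same level and contain no key other than $\kappa(w)$.
\end{proof}

\begin{lemma}\label{lem:strict}
The functions $f$ and $g$ are submodular, and $g$ is nondecreasing. If $e_t\in Z$ and $j=j(t)\notin Z$, then
\begin{equation}\label{eq:flat}
g(j|Z)=0,\qquad f(j|Z)=-\Theta_j(Z).
\end{equation}
If $a,b\notin\cl(Z)$ and $Z+b\subseteq Z'\subseteq V-a$, then
\begin{equation}\label{eq:strict}
f(a|Z)-f(a|Z')\ge2H,\qquad g(a|Z)-g(a|Z')\ge2H.
\end{equation}
\end{lemma}
\begin{proof}
The function $\Gamma$ is increasing on $\{0,\dots,2n\}$, so $g$ is nondecreasing. If $e_t\in Z$, then adding $j(t)$ changes neither the closure nor the level. This gives~\eqref{eq:flat}.

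Let $a,b\notin Z$ be distinct. For $\varphi\in\{f,g\}$ consider $\varphi(a|Z)-\varphi(a|Z+b)$, which is symmetric in $a$ and $b$. If $a\in\cl(Z)$, it is nonnegative by~\eqref{eq:flat}, since $\Theta_a$ is nondecreasing.

Now suppose that $a,b\notin\cl(Z)$. Let the closures of $Z$, $Z+a$ and $Z+b$ have sizes $s$, $s+\alpha$ and $s+\beta$, where $\alpha,\beta\in\{1,2\}$. The closure of $Z+a+b$ has size at most $s+\alpha+\beta$, and
\[
\Gamma(s+\alpha)+\Gamma(s+\beta)-\Gamma(s)-\Gamma(s+\alpha+\beta)=\alpha\beta\ge1.
\]
The difference is therefore at least $6H$ for $g$, and at least $6H-4H$ for $f$. This proves submodularity, and then~\eqref{eq:strict}.
\end{proof}

\subsection{The Possible Iterations}

Two sets are \emph{comparable} if one contains the other. We first list the comparable states, and then show that iterations essentially move between them.

\begin{lemma}\label{lem:comparable}
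Let $X\ne\emptyset$ and $Y$ be distinct comparable states, with $Y$ not in an earlier stage than $X$. Then one of the following holds.
\begin{enumerate}
\item $X$ is in stage $0$, and $Y$ is in stage $0$ or $1$.
\item $X$ and $Y$ have the same stage $t\in\{1,\dots,T+1\}$ and the same history.
\item $X$ is at step $6$ of a stage $t\le T$, has history $w$ and contains $z_t^x$, and $Y$ is at step $0$ or $1$ of stage $t+1$ with history $wx$.
\item $X$ is in stage $T+1$ with history $w$, and $Y=C_0(w)$.
\item $X=C_s(w)$ and $Y=C_{s\pm1}(w)$.
\end{enumerate}
\end{lemma}
\begin{proof}
A nonempty state of stage $0$ contains $p_1$ and no $z_1^x$, and the opposite is true of states beyond stage $1$. This gives case 1. In the other stages, the histories of comparable states agree wherever both are defined, because of the elements $z_s^{w_s}$.

Suppose that $X$ is in stage $t\ge1$ and $Y$ is in a later stage. Then $p_t\in X\setminus Y$, so $Y\subset X$. If $t\le T$, then $Y$ contains some $z_t^x$, so $X$ is at step $6$. Hence $Y$ contains no $e_s$ or $c_s$ with $s>t$, and no element of $J$ other than $j(t)$. This gives case 3; for $t=T$ we use $j(T)=u_k^1$ and $k\ge2$. If $t=T+1$, then $Y\cap J\subseteq D_0$, which gives case 4.

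Finally, the sets $D_s$ of even index are distinct and have size $k$. Each one of odd index has size $k+1$ and contains exactly two of even index, namely its neighbors in the sequence. This gives case 5.
\end{proof}

Call an iteration from $X$ to $Y$ \emph{short} if $X\triangle Y$ has at most one element outside $\{j(t):e_t\in Y\}$.

\begin{lemma}\label{lem:shape}
Consider an iteration from $X$ to $Y$ in a run from $\emptyset$.
\begin{enumerate}
\item[(a)] In SupSub and ModMod the iteration is short, and $Y$ or its twin is comparable with $X$. If $X\ne\emptyset$ and some element is added, then $i=2$, $X\subseteq\cl(Y)$ and $|Y\setminus\cl(X)|\le1$.
\item[(b)] In SubSup, $Y$ or its twin is a prefix of $\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $M(Y)\le M(X)=v_r(X)\le0$, we have $M(Y)-v_r(Y)\le H$.

(a) It follows that $m_{X,i}(Y)-f(Y)\le H$, so each gap in Lemma~\ref{lem:walk} is at most $H$. We may place any given element last among the additions, or last among the deletions.

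For $i=1$ this yields
\begin{align*}
f(a|\emptyset)-f(a|Y-a)&\le H&&(a\in Y\setminus X),\\
f(a|X\cap Y)-f(a|X-a)&\le H&&(a\in X\setminus Y).
\end{align*}
By~\eqref{eq:strict}, if an element is added then $|Y|=1$, so $Y=\{p_1\}$ and $X=\emptyset$. Otherwise $Y\subset X$, and~\eqref{eq:strict} gives $|X\setminus\cl(Y)|\le1$.

For $i=2$ it yields
\begin{align*}
f(a|X)-f(a|(X\cup Y)-a)&\le H&&(a\in Y\setminus X),\\
f(a|Y)-f(a|V-a)&\le H&&(a\in X\setminus Y).
\end{align*}
By~\eqref{eq:strict}, the first line gives $|Y\setminus\cl(X)|\le1$. The second gives $X\subseteq\cl(Y)$, because the closure of a state omits at least two elements. In particular, any $e_t$ in $X$ is also in $Y$. The set $\cl(Y)$ is $Y$ or its twin, so all the claims follow.

(b) Here
\[
g(Y)-h_\sigma(Y)=\sum_{a\in Y}\bigl[g(a|Y\cap S_a)-g(a|S_a)\bigr]\le H,
\]
and each term is nonnegative. Suppose that $b\notin Y$ precedes $a\in Y$. By~\eqref{eq:strict}, one of $a,b$ is $j(t)$ for some $e_t\in Y$. A state contains at most one $e_t$. So either $Y$ is a prefix, or $Y-j(t)$ is a prefix of the ordering of $V-j(t)$. In the latter case $Y$ or its twin is a prefix of $\sigma$.
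\end{proof}

By these two lemmas, a run that reaches a nonempty state of stage $0$ or $1$ goes through the later stages in order. It extends its history by one outcome for each test, enters each of the stages $2,\dots,T+1$ at step $0$ or $1$, and enters the counter at $C_0(w)$.

\subsection{Correctness of the Tests}

Fix a stage $1\le t\le T$ and its history $w$, and write $j=j(t)$ and $\theta=\theta_j(w)$. If $r_j=\theta$, both outcomes are correct, so we assume $r_j\ne\theta$. Call a state at steps $2$ to $6$ \emph{right} if it contains $j$ exactly when $r_j<\theta$. By Lemma~\ref{lem:values}, at each of the steps $2$ to $5$ the right state has the smaller value.

In the table, states of nonconsecutive steps differ in at least two elements other than $j$, and so do the two states of step $6$. Hence a run that enters at step $0$ or $1$ and makes only short iterations visits steps $1,\dots,6$ in order. Its moves from step $4$ to $5$ and from $5$ to $6$ do not change $j$, since their targets omit $e_t$. Once such a run is at a right state of step $4$, its outcome will be correct.

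\begin{lemma}\label{lem:forced}
In every run of SupSub or ModMod from $\emptyset$, all tests are correct.
\end{lemma}
\begin{proof}
All iterations are short, so the run begins in stage $0$ and enters stage $1$ at step $1$. Consider an iteration with $i=2$ from a state $X$ that contains $e_t$. Its target $Y$ contains $e_t$ as well. Put $\delta=M(Y+j)-M(Y-j)$.

If $j\notin X$, the coefficient of $j$ in $m_{X,2}$ is $f(j|X)=-\theta$. Also $g(j|Y-j)=0$, and $h_\sigma(j)=0$ because $e_t$ precedes $j$. Thus $\delta=r_j-\theta$ in both procedures. If $j\in X$, the coefficient is $f(j|V-j)\le f(j|X-j)=-\theta$. Since $g$ is nondecreasing, $\delta\le r_j-\theta$.

Suppose that $r_j<\theta$. The iteration from step $3$ to step $4$ adds an element, so it has $i=2$. Then $\delta<0$, and the minimizer $Y$ contains $j$.

Suppose that $r_j>\theta$. The iteration from step $1$ to step $2$ does not add $j$, since $|Y\setminus\cl(X)|\le1$. A later iteration that added $j$ at steps $2$ to $4$ would have $i=2$ and $\delta>0$, contradicting the minimality of $Y$. In both cases the run reaches the right state of step $4$.
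\end{proof}

\begin{lemma}\label{lem:random}
For randomized SubSup and $2\le t\le T$, condition on the run up to its entry into stage $t$ at step $0$ or $1$. Then test $t$ is incorrect with probability $O(1/n)$.
\end{lemma}
\begin{proof}
Let $X$ be a state of stage $t$. Call an attempt at $X$ \emph{unlucky} if some prefix of $\sigma$ is a state, not of an earlier stage, that differs from $X$ in at least two elements. By Lemma~\ref{lem:comparable} there are at most $14$ candidates, all at bounded distance from $X$. Both $X$ and its complement have at least $T$ elements, so each candidate is a prefix with probability $O(n^{-2})$.

With probability at least $1/n$, the successor $X'$ of $X$ is a prefix. In that case
\[
v_r(Y)\le M(Y)\le M(X')=v_r(X')\le v_r(X)-2n,
\]
and the attempt is accepted, since $2n>\epsilon H$ for large $n$. The accepted attempt at $X$ is therefore unlucky with probability $O(1/n)$. At most $12$ iterations start in stage $t$, so with probability $1-O(1/n)$ none of them is unlucky.

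Assume this. By Lemma~\ref{lem:shape}(b), each iteration leads to a prefix $Y'$ with $|X\triangle Y'|\le1$, or to its twin. Hence it is short. In the move from step $1$ to step $2$ we have $Y'=X+e_t$, so $e_t$ precedes $j$ and $h_\sigma(j)=0$. Then $M(Y'+j)-M(Y')=r_j-\theta$, and the minimizer is right.

From a right state at step $2$ or $3$, the run cannot move to its twin. So $Y'$ is the right state of the next step. The twin $Y''$ of $Y'$ has $M(Y'')\ge v_r(Y'')>v_r(Y')=M(Y')$, so the run moves to $Y'$. It thus reaches the right state of step $4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
No state outside the counter is an $\epsilon$-local minimum, because its successor is better by at least $2n>\epsilon H$.

Suppose that the run enters the counter at $C_0(w)$ and that~\eqref{eq:calibrated} holds. The only key in $C_s(w)$ is $\kappa(w)$, so
\[
v_r(C_s(w))-v_r(C_{s+1}(w))\ge(4n^2-1)2^{-k}>\epsilon H.
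\]
Thus only the last counter state can be an $\epsilon$-local minimum. By Lemmas~\ref{lem:comparable} and~\ref{lem:shape}, every iteration raises $s$ by exactly one. The run therefore makes $2^{k+1}-2\ge2^k$ further iterations. With Lemma~\ref{lem:forced}, this proves (a).

For (b), consider the first iteration. If it goes beyond stage $1$, then some prefix of $\sigma$ is a state with at least $T$ elements. The first $T$ entries of $\sigma$ then include at most one of $e_1,\dots,e_T$. Since $T\ge n/7$, this has probability $e^{-\Omega(n)}$ in each attempt, whereas an attempt is accepted with probability at least $1/n$. So with probability $1-e^{-\Omega(n)}$ the run goes through all the tests.

By Lemma~\ref{lem:random}, a triple that does not include test $1$ has two incorrect tests with probability $O(n^{-2})$. For the triple that includes test $1$, this probability is $O(1/n)$. There are fewer than $n$ triples, so~\eqref{eq:calibrated} holds with probability $1-O(1/n)$.
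\end{proof}

On this instance the bound of~\cite[Section 5.3]{IB} is $O(\epsilon^{-1}\log n)$ iterations, since $f$ and $g$ are polynomially bounded and the first iteration gains at least $2n$. For $\epsilon=2^{-k}/6$ the theorem gives $1/(6\epsilon)$ iterations. That bound is thus sharp up to a factor $O(\log n)$, on $O(\log^2(1/\epsilon))$ elements and for every cost vector.

For SupSub, the proof uses only that $M(Y)\le M(X)$ and that $Y$ is a local minimum of $M$. It therefore also applies when the subproblem is solved by local search from $X$.

\subsection{Pairwise Functions}

A set function is \emph{pairwise} if it is a polynomial of degree at most two in the indicator variables of the elements. For such functions, perturbing all the weights makes local search quasi-polynomial~\cite{ER,Chen}. Perturbing only the unary terms does not.

\begin{theorem}\label{thm:pairwise}
For every sufficiently large $k$ there are pairwise submodular functions $f,g$ on $n=\Theta(k^2)$ elements, with polynomially bounded coefficients and $\Delta=O(n^2)$, such that the following holds for every $r\in[-1,1]^V$. With probability $1-2^{-\Omega(k)}$, randomized ModMod started at $\emptyset$ makes $\Omega(3^k)$ iterations before it reaches a local minimum.
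\end{theorem}

\begin{proof}
\emph{The counter.} We use the unperturbed example of Michel and Scott~\cite[Theorem 2.1]{MS}. It is a graph with $8k+4$ vertices, maximum degree four, and integer weights of absolute value at most $2\cdot8^{k+1}$. It has an initial cut from which the unique sequence of improving flips that ends in a local optimum has length $\Omega(3^k)$.

Their list of weights also shows that every flip changes the weight of the cut. At one vertex the incident weights have absolute values $7,1,1,1$. At every other vertex they have an odd sum after division by their greatest common divisor.

Let $J$ be the vertex set. For $A\subseteq J$, let $q(A)$ be $8^{-k-2}$ times the loss in weight when the vertices of $A$ are moved across the initial cut. Then $q$ is pairwise, and all its gains have absolute value between $8^{-k-2}$ and $1$. Partition $J$ into five independent sets, and put $b=3k+7$.

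\emph{The objective.} Let $N=(20b+1)k$. We use variables $x_j$ for $j\in J$, memory variables $y_{ji},z_{ji}$ for $j\in J$ and $1\le i\le b$, and clock variables $c_1,\dots,c_N$, with $c_0=1$ and $c_{N+1}=0$. We then double the size of the ground set by adding idle elements. The \emph{time} is $s$ when the clock elements present are exactly $c_1,\dots,c_s$.

Divide the times $0,\dots,N-1$ into \emph{periods} of length $k$. For each $i=1,\dots,b$ in turn, and for each of the five independent sets, there is a \emph{round}. It consists of one clearing period followed by three testing periods. One more clearing period ends the schedule. Set $\alpha_j(s)=3$ and $\beta_{ji}(s)=6$, with the following exceptions:
\begin{itemize}
\item During the testing periods of the round for $i$ and the independent set containing $j$, set $\alpha_j(s)=-q(\{j\})-1+2^{1-i}$ and $\beta_{ji}(s)=2$.
\item At the final time, set $\alpha_j(N)=-1+2^{-b}$.
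\end{itemize}
Let $\alpha_j=\alpha_j(0)+\sum_{s=1}^N(\alpha_j(s)-\alpha_j(s-1))c_s$, which equals $\alpha_j(s)$ at time $s$, and define $\beta_{ji}$ in the same way. The objective is
\begin{align*}
v={}&q(X\cap J)+\sum_{j\in J}\alpha_jx_j+6n\sum_{s=1}^Nc_s(1-2c_{s-1})+2\,|\{\text{idle elements of }X\}|\\
&+\sum_{j,i}\Bigl(\beta_{ji}y_{ji}+2z_{ji}-9y_{ji}z_{ji}-4x_jy_{ji}+(4+2^{1-i})x_jz_{ji}\Bigr).
\end{align*}
It is pairwise and has range $O(n^2)$. Let $g(X)=-C\binom{|X|}2$ and $f=v+g$. We choose a polynomially bounded $C$ that exceeds, in absolute value, all pair coefficients of $v$ and all gains of every $v_r$. Then $f$ and $g$ are submodular.

\emph{The attempts.} In the ModMod surrogate, the coefficient of $a$ is $v_r(a|Z)+C(|S_a|-|Z|)$, where $Z$ is the set at which the upper bound evaluates the gain of $a$. Unless $|S_a|=|Z|$, this is negative for $a\in X$ and positive for $a\notin X$. Hence an attempt with $m_{X,2}$ adds the first element after $X$ if that improves $v_r$. An attempt with $m_{X,1}$ deletes the last element of $X$ if that improves $v_r$. No other iterations occur, except that the two bounds coincide at $\emptyset$ and at $V$.

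Idle elements are never added, so $|X|\le n/2$. An attempt therefore makes any given improving flip with probability at least $1/(2n)$, and any given addition with probability at most $2/n$.

The gain of $c_s$ differs from $6n(1-2c_{s-1}-2c_{s+1})$ by less than $6n$. So the only improving flip of a clock variable is the one that advances the time. Call the run \emph{fair} if no flip of another variable remains improving throughout a whole period. While such a flip remains improving, the clock advances before it is made with probability at most $4/5$. The run is therefore fair with probability at least $1-n(20b+1)(4/5)^k$. We assume from now on that it is.

\emph{The rounds.} Including the costs, the gains of $y=y_{ji}$ and $z=z_{ji}$ are within $1$ of
\[
\beta_{ji}-9z-4x_j\qquad\text{and}\qquad2-9y+(4+2^{1-i})x_j.
\]
Thus $y=z=1$ is permanent, and $y=z=0$ is stable unless $\beta_{ji}=2$ and $x_j=1$. Put
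\[
\xi_j^i=r_j+\sum_{l\le i}\bigl(2^{1-l}z_{jl}-2^{-l}\bigr).
\]

Suppose that every memory pair has $y=z$ at the start of a round for index $i$, and that the pairs not yet used are zero. During the clearing period every $j\in J$ has gain at least $1$, so by fairness the period ends with $X\cap J=\emptyset$. During the testing periods, elements outside the current independent set stay absent. An element $j$ of that set begins with gain $\xi_j^{i-1}$.

If $\xi_j^{i-1}\ge0$, then $x_j$, $y_{ji}$ and $z_{ji}$ stay zero. If $\xi_j^{i-1}<0$, then adding $x_j$, $y_{ji}$ and $z_{ji}$ becomes improving in this order. Each addition stays improving until it is made, and none is undone before the last. By fairness all three are made within the three periods. In both cases the round ends with $y_{ji}=z_{ji}$, and $z_{ji}=1$ exactly when $\xi_j^{i-1}<0$. By induction, $|\xi_j^i|\le2^{-i}$.

The run reaches time $N$ with $X\cap J=\emptyset$, and from then on only elements of $J$ can be flipped. The gain of $j$ is its gain under $q$ plus $\xi_j^b$, and $|\xi_j^b|\le2^{-b}<8^{-k-2}$. The improving flips are thus exactly those of $q$, and $\Omega(3^k)$ iterations follow.
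\end{proof}

\section{Computational Bounds}\label{sec:upper}

In both examples the current set stores about $k$ bits of each of about $k$ costs, which requires $k^2=O(n)$. We now show that the resulting exponent $\sqrt n$ cannot be improved. In this section the costs $r_a$ are independent, and each has a density on $[-1,1]$ bounded by $\phi$.

\subsection{A Bound for General Descent Rules}

We use the rank method of Etscheid and R\"oglin~\cite{ER}: linearly independent differences in value are unlikely to be small simultaneously. A direct union bound fails here for two reasons. A run may take exponentially many steps between two increases of the rank, and a single iteration may have exponentially many possible targets. We handle the first by counting points in affine hulls, and the second with the following notion.

\begin{definition}
A \emph{rule} assigns to each set $X$, measurably in $r$, a family $N_r(X)$ of sets. It has \emph{width} $(P,Q)$ if the following holds for all $X,K\subseteq V$ and all values of $r$ outside $K$: as the costs in $K$ vary, at most $PQ^{|K|}$ different sets appear in $N_r(X)$.
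\end{definition}

\begin{theorem}\label{thm:upper}
Let $v$ be any set function with range $\Delta$, and fix a rule of width $(P,Q)$, where $P\ge1$ and $1\le Q<2^{n-1}$. Let $L$ be the largest number of steps in a sequence with $X^{t+1}\in N_r(X^t)$ and $v_r(X^{t+1})<v_r(X^t)$, from any initial set. Then
\[
\mathbb E L\le4nPQ\,\phi\,(\Delta+n)\,2^{2\sqrt{n\log_2(2Q)}}.
\]
\end{theorem}

\begin{proof}
Put $R=\Delta+n$, which bounds the range of $v_r$. Let $k=\lceil\sqrt{n/\log_2(2Q)}\,\rceil$, so that $2\le k\le n$, and let
\[
L_0=nP\phi R\,2^{n/k}(2Q)^k.
\]
We show that $\Pr[L\ge\ell]\le(L_0/\ell)^k$ for every integer $\ell>L_0$. Since $\phi\ge1/2$, such an $\ell$ exceeds $2^k$.

Suppose that $X^0,\dots,X^\ell$ is a decreasing sequence that follows the rule. Choose $t$ to minimize $v_r(X^t)+2Rt/\ell$. Comparison with the index $0$ shows that $t\le\ell/2$. Comparison with the index $t+s$ shows that
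\[
0\le v_r(X^t)-v_r(X^{t+s})\le2Rs/\ell\qquad(0\le s\le2^{k-1}).
\]

Identify sets with points of $\{0,1\}^V$. An affine subspace of dimension $i$ contains at most $2^i$ such points, because it projects injectively onto some $i$ coordinates. Put $Y_0=X^t$. For $i=1,\dots,k$, let $A_{i-1}$ be the affine hull of $Y_0,\dots,Y_{i-1}$, and let $Y_i$ be the first set $X^{t+s}$ outside $A_{i-1}$. The sets in the sequence are distinct, so $Y_i$ exists and has $s\le2^{i-1}$. Hence
\begin{equation}\label{eq:slab}
0\le v_r(Y_0)-v_r(Y_i)\le2^iR/\ell\qquad(1\le i\le k).
\end{equation}
Moreover, $Y_i\in N_r(Z)$ for some set $Z\in A_{i-1}$, namely its predecessor. The $k$ vectors $Y_i-Y_0$ are linearly independent, so they remain independent on some set $K$ of $k$ coordinates.

Now fix $K$ and condition on the costs outside $K$. Call $(Y_0,\dots,Y_k)$ a \emph{candidate} if the vectors $Y_i-Y_0$ are independent on $K$, and each $Y_i$ with $i\ge1$ lies in $N_r(Z)$ for some set $Z\in A_{i-1}$ and some value of the costs in $K$. The collection of candidates does not depend on the costs in $K$. Its size is at most
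\[
2^n\prod_{i=1}^k2^{i-1}PQ^k=2^n\,2^{k(k-1)/2}P^kQ^{k^2}.
\]

For a fixed candidate, the $k$ differences in~\eqref{eq:slab} form an affine function of the costs in $K$. Its linear part is a nonsingular integer matrix, whose determinant has absolute value at least one. So~\eqref{eq:slab} has probability at most
\[
\phi^k\prod_{i=1}^k\frac{2^iR}{\ell}=\Bigl(\frac{\phi R}{\ell}\Bigr)^k2^{k(k+1)/2}.
\]
Multiplying these two bounds and summing over at most $n^k$ sets $K$ gives $(L_0/\ell)^k$. Consequently
\[
\mathbb EL\le\int_0^\infty\min\{1,(L_0/x)^k\}\,dx\le2L_0.
\]
By the choice of $k$, we have $2^{n/k}(2Q)^k\le2Q\cdot2^{2\sqrt{n\log_2(2Q)}}$.
\end{proof}

\subsection{The Three Procedures, With and Without Constraints}

Without constraints, a ModMod iteration can be split into improving flips.

\begin{lemma}\label{lem:flips}
For every unconstrained ModMod iteration from $X$ to $Y$, the elements of $X\triangle Y$ can be flipped one at a time without ever increasing $v_r$.
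\end{lemma}
\begin{proof}
Use the walk of Lemma~\ref{lem:walk}, with the additions in the order of $\sigma$ and the deletions in the reverse order. When $a$ is added to $Z$ we have $Z\subseteq S_a$, so
\[
v_r(a|Z)\le\mu(a)-h_\sigma(a)+r_a\le0.
\]
The last inequality holds because $Y$ minimizes the modular surrogate and contains $a$. When $a$ is deleted, leaving $Z$, we have $Z\supseteq S_a$, and both inequalities are reversed.
\end{proof}

In the constrained versions of the procedures, the surrogate is minimized over a fixed family $\mathcal C\subseteq2^V$ that contains the initial set.

\begin{corollary}\label{cor:upper}
Let $L$ be the length of the longest run from any initial set.
\begin{enumerate}
\item[(a)] For unconstrained ModMod with arbitrary permutations,
\[
\mathbb EL\le4n^2\phi(\Delta+n)\,2^{2\sqrt n}.
\]
\item[(b)] Suppose that each set $X$ has a list of at most $P$ permutations, fixed independently of $r$, and that attempts at $X$ use only these. Then, for each of the three procedures and every family $\mathcal C$,
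\[
\mathbb EL\le16nP\phi(\Delta+n)\,2^{\sqrt{8n}}.
\]
\item[(c)] Suppose instead that the permutation at $X$ sorts $X$ and $V\setminus X$ by the gains $v_r(a|X-a)$. Then, for every family $\mathcal C$,
\[
\mathbb EL\le\phi(\Delta+n)\,2^{O(\sqrt{n\log n})}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
We may assume $n\ge5$, since $L<2^n$ always. With probability one, $v_r$ and each of the finitely many surrogates take distinct values on distinct sets, and the gains in (c) have no ties. We may therefore break ties by a fixed order.

(a) By Lemma~\ref{lem:flips}, each run refines to a decreasing sequence of flips. The rule that allows all flips has width $(n,1)$.

(b) There are at most $2P$ surrogates at $X$. Each has the form $F+r$ with $F$ independent of $r$. Fix one of them and fix the costs outside $K$. Among the sets $Y\in\mathcal C$ with a given intersection $Y\cap K$, the minimizer does not depend on the costs in $K$. (This observation is familiar from the analysis of winner gaps~\cite{BV,RT}.) So at most $2^{|K|}$ minimizers occur, and the width is $(2P,2)$.

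(c) The costs outside $K$ fix the relative order of the elements outside $K$. At most $n^{|K|}$ permutations can then occur, so the argument for (b) gives width $(2,2n)$.
\end{proof}

Part (b) covers SupSub, and also the ordering by gains of $g$ suggested in~\cite{IB}, with $P=1$. It covers unconstrained randomized SubSup as well. A run visits each set at most once, so we may draw a sequence of permutations for every set in advance. Let $P$ be the least number such that, for every $X$, each set one flip away from $X$ is a prefix of one of the first $P$ permutations at $X$. The procedure never needs a later one. The variable $P$ is independent of $r$ and satisfies $\Pr[P>s]\le n2^n(1-1/n)^s$, so $\mathbb EP=O(n^2)$.

Thus, when $\phi$ and $\Delta$ are polynomially bounded, every procedure in Theorems~\ref{thm:lower} and~\ref{thm:pairwise} reaches an exact local minimum in $2^{O(\sqrt n)}$ expected iterations.

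The proof of (b) needs only that the output of an attempt is determined by the costs outside $K$ together with its own intersection with $K$. This also holds for the double greedy algorithm~\cite{BFNS} with its random numbers fixed, because its decision on $a$ depends only on $r_a$ and on its earlier decisions. So (b) remains true for unconstrained SupSub when each surrogate is given to that algorithm at most $P$ times.

Theorem~\ref{thm:upper} is not specific to submodular functions. For Max-Cut with random weights, take $V$ to be the edge set and $v=0$. Moving up to three vertices is then a rule with $Q=1$ and polynomial $P$. Hence the $2^{\Omega(\sqrt n)}$ bound for 3-FLIP in~\cite{MS}, which is attained on forests, has the best possible order of exponent among graphs with linearly many edges.

\section{Discussion}

Under random modular costs, with polynomially bounded range and densities, the worst-case expected number of iterations of ModMod, exact SupSub and randomized SubSup is $2^{\Theta(\sqrt n)}$. The $1/\epsilon$ bound of~\cite{IB} can therefore be improved once $\epsilon$ is below $2^{-C\sqrt n}$ for a large constant $C$, but it is essentially attained at $\epsilon=2^{-c\sqrt n}$ for a small constant $c$. Noise in the costs alone does not account for the fast convergence seen in experiments.

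Our lower bounds concern these procedures and are not statements about all algorithms. We have not determined the constant in the exponent, which lies between $1/6$ and $2$ for ModMod and between $1/6$ and $\sqrt8$ for the other two. For SubSup we proved the lower bound only with uniformly random permutations. When SubSup instead orders the elements by their perturbed gains, our upper bound has an extra factor $\sqrt{\log n}$ in the exponent, and we do not know whether it is needed.

\end{document}
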